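# How Many Samples Does It Take to Purify a Measurement Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations among latent variables can be read off a pure measurement model. Previous work shows that, with probability 1, such a model can be found by deleting indicators until the right tetrad constraints hold. We ask how much data this takes. Suppose that each of a fixed number of latents has three pure indicators, hidden among $n$ observed variables, and that every other variable has one randomly drawn loading. We prove that $O(n^8\log^2 n)$ samples suffice to recover the number of latents and their correlations, with no faithfulness assumption and whatever the form of the relations among the latents. We also prove that order $n^8$ samples are necessary for any method, even to tell a latent correlation above 0.9 from one below 0.1. A fourth pure indicator per latent lowers the exponent, which tends to 4 as more are added.

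## 1 Introduction

A scientist who wants to measure anxiety writes many questions and keeps the few that behave well. The relation of anxiety to other unobserved traits is then estimated from the survivors. Silva, Scheines, Glymour and Spirtes (2003) gave this practice a foundation: if every latent has three pure indicators, tetrad constraints identify the pure submodels, except on a set of parameters of probability zero. But a search through a large pool of indicators has many opportunities to come close to that set. Some impure indicators will imitate a pure model in the population, and the imitation will survive validation on a fresh sample of the same size. How large must the sample be before a purification that fits can be believed?

Consistency theorems for tetrad searches (Silva et al., 2006; Kummerfeld and Ramsey, 2016) do not say. Spirtes (2013) raises the possibility that near violations of rank faithfulness are common. One can assume a margin that excludes near violations, as Zhang and Spirtes (2003) do for conditional independence. Uhler et al. (2013) show that such margins often fail for random parameters, but they study partial correlations, and the failure of a margin does not defeat every method. The closest finite-sample results are those of Bing, Bunea and Wegkamp (2023), who locate pure indicators when errors are uncorrelated, under conditions on the impure indicators that nearly imitate them. We allow arbitrarily dependent errors and assume no margin. We determine the sample size up to a logarithmic factor, and we know of no earlier bound on either side for this problem.

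## 2 The Set-Up

We make "with probability 1" quantitative in the manner of smoothed analysis (Spielman and Teng, 2004): an adversary fixes the model except for a few coefficients, which are then drawn at random. Proofs are in the Appendix.

### 2.1 Definitions

Fix integers $k\ge2$ and $m\ge3$, and a bound $B\ge100$. Positive constants $c,C,C_0,\dots$ depend only on these, and $c,C$ may change from line to line.

**Definition 1 (Smoothed measurement model)** *There are latents $L_1,\dots,L_k$ with mean zero, variance one and correlation matrix $R$, and $n$ indicators*
$$X_v=\lambda_vL_{\pi(v)}+Z_v .$$
*For each latent, $m$ of its indicators are* pure. *Their loadings $\lambda_v$ are fixed, and their errors $Z_v$ have mean zero and are uncorrelated with each other and with the latents. The remaining indicators are* free. *For these, $Z_v$ is an arbitrary random variable, and the loadings $\lambda_v$ are drawn once, independently of each other and of everything else.*

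We observe $N$ independent cases of $X$, and we do not know $k$, $\pi$ or which indicators are pure. Probabilities refer to both the loadings and the sample. Write $\langle U,V\rangle$ for the sample mean of $UV$.

**Definition 2 (Fitting list)** *A list of disjoint clusters of indicators* fits *with tolerance $\varepsilon$ and correlation matrix $R'$ if there are numbers $a_v$ such that*
$$|\langle X_u,X_v\rangle-a_ua_vR'_{ij}|\le\varepsilon$$
*whenever $u\neq v$ lie in clusters $i$ and $j$, possibly equal. We require $1/B\le|a_v|\le B$ and $\langle X_v,X_v\rangle\le3B^2$ throughout the list, and $|R'_{ij}|\le1-1/B$ for $i\ne j$.*

We say that $R'$ is *within $\delta$* of $R$ if their entries differ by at most $\delta$ after the latents are suitably reordered and changed in sign.

### 2.2 Assumptions

Our results concern the smoothed measurement models in which:

- $|R_{ij}|\le1-1/B$ for $i\ne j$;
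- pure loadings satisfy $1/B\le|\lambda_v|\le B$;
- the latents and the errors of pure indicators have fourth moments at most $B^4$;
- each free loading has a density bounded by $B$.

The latents may be nonlinearly related, weakly correlated or independent. The term $Z_v$ of a free indicator may contain other latents and any shared errors. It may not depend on another random loading, so direct edges out of free indicators are not covered.

If the pure indicators were labeled, the sample size needed to estimate $R$ would not depend on $n$.

## 3 Accidental purifications

Let $L_1$ and $L_2$ have correlation $1/2$, and consider three impure indicators
$$X_1=\lambda_1L_1+\gamma_1E+e_1,\qquad X_2=\lambda_2L_1+\gamma_2E+e_2,\qquad X_3=\lambda_3L_1+\gamma_3L_2+e_3,$$
where $E$ and the $e_v$ are independent errors of variance one. Put $\theta=\gamma_1\gamma_2/(\lambda_1\lambda_2)$, and suppose that
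$$1+\theta=\frac{\lambda_3+\gamma_3/2}{\lambda_3+2\gamma_3}>0. \tag{1}$$
Together with three pure indicators of $L_2$, these variables then have exactly the covariances of a pure model, with
$$a_1=\lambda_1\sqrt{1+\theta},\quad a_2=\lambda_2\sqrt{1+\theta},\quad a_3=\frac{\lambda_3+\gamma_3/2}{\sqrt{1+\theta}},\quad R'_{12}=\frac1{2\sqrt{1+\theta}}.$$
For example, the pairs $(\lambda_v,\gamma_v)=(0.6,1.2),(0.8,1.2),(1.4,-0.56)$ give $R'_{12}=1/4$.

A pure model on six variables imposes eight independent constraints, yet here a single equation delivers them all. A pool of indicators offers order $n^3$ attempts at that equation.

**Proposition 1** *Take three pure indicators of each latent, $2\nu$ indicators of the form $X_1$ and $\nu$ of the form $X_3$. Draw all coefficients independently and uniformly from $[-1.5,-0.5]\cup[0.5,1.5]$, as in the simulations of Silva et al. (2003). For large $\nu$, with probability at least 0.9, some six indicators have a population covariance matrix entrywise within $C\nu^{-3}$ of that of a pure model whose latent correlation lies between 0.2 and 0.3.*

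Sampling error is of order $N^{-1/2}$, so with Gaussian data it takes order $n^6$ cases of these six variables to expose them.

The worst case has one more factor of $n$. Informally, if $L_2$ has many slightly contaminated indicators, they form order $n$ distinguishable triples that each look pure. Each triple shifts equation (1) by a different amount, giving $n^4$ attempts in all.

## 4 An algorithm for learning latent correlations

The procedure in Table 1 returns the largest pure model that fits. When it succeeds, it examines $O(n^{m(k+1)})$ lists, each a feasibility problem of fixed size.

Table 1: Search for a largest fitting purification.

| Step | Action |
|---|---|
| 1 | Set $\varepsilon=C_0/\sqrt N$. |
| 2 | For $k'=1,2,\dots$, look for a list of $k'$ clusters of size $m$ that fits with tolerance $\varepsilon$. Stop when there is none. |
| 3 | Return the last list found and its matrix $R'$. |

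Here $C_0$ is any sufficiently large constant, and an upper bound on $k$ is enough to choose it. We say that the search *succeeds with accuracy $\delta$* if the true purification fits, no list with more than $k$ clusters fits, and every matrix $R'$ with which a list of $k$ clusters fits is within $\delta$ of $R$.

The intuition is as follows. A tetrad difference is affine in each random loading, so it is unlikely to be small unless its derivatives are small too. Differentiating in a loading replaces an indicator by its latent. Thus the latents themselves must nearly obey the fitted model, and a counting argument matches them to the clusters. There are only $n^4$ tetrads to guard against.

**Theorem 1** *Let $m=3$ and $0<\delta\le1$. If $N\ge C\delta^{-2}n^8\log^2n$, the search succeeds with accuracy $\delta$ with probability at least 0.9.*

## 5 Sample complexity

Table 1 judges each list in isolation. One might hope that a method using the whole data set, perhaps through a likelihood or higher moments, would need far less. It would not. We hide a true purification in a pool that already contains many accidental ones of the same appearance.

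**Theorem 2** *Let $m=3$, let $n$ be large and let $N\le cn^8$. Consider any procedure that is told $k$ and must decide whether some two latents have correlation above 0.9, or all latent correlations lie in $[0,0.1]$. There is a Gaussian model, satisfying our assumptions and one of these alternatives, on which the procedure errs with probability at least 0.4.*

For $k=2$, the models in the proof are linear latent variable graphs with only three shared error variables. They can be made faithful by an arbitrarily small random perturbation of their parameters, which changes the error probability arbitrarily little. Unlike Proposition 1, the theorem chooses the fixed parameters adversarially. Its constant $c$ is very small, so it describes growth in $n$ and does not prescribe a sample size for any particular study.

## 6 More than three indicators

Silva et al. (2003) found that their simulation results improved sharply with a fourth indicator per latent. Three and four also differ in the exponent. The reason is that a cluster of four can lose a member involved in an accident and still determine its latent.

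**Theorem 3** *Let $0<\delta\le1$.*

*(a) If $m\ge4$, the conclusion of Theorem 1 holds for $N\ge C\delta^{-2}n^{15/2}\log^2n$.*

*(b) If $q$ is a positive integer and $m>4q(3k+3)^4+2$, it holds for $N\ge C\delta^{-2}n^{4+4/q}\log^2n$.*

*(c) For every fixed $m$ and large $n$, the conclusion of Theorem 2 holds for $N\le cn^4$.*

## 7 Future Work

We have not determined the exponent for four indicators, which lies between 4 and 7.5, or the best dependence on $k$ and $\delta$. Our upper bounds still hold if the pure loadings are also random, but the proof of Theorem 2 does not cover that case. Finally, direct edges between free indicators make tetrads nonlinear in a single loading, and may raise the exponent above 8.

## Appendix: Proofs

### A.1 Coincidences

Treating tetrads as polynomials in the loadings follows Silva et al. (2006). Here the identities hold only approximately, and only in the free loadings.

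Write $L_v$ for $L_{\pi(v)}$ and $\partial_v$ for $\partial/\partial\lambda_v$. Let $\mathcal G$ be the event that all sample inner products among the latents and the pure indicators are within $\varepsilon$ of their expectations. By Chebyshev's inequality, $P(\mathcal G)\ge0.95$ for large $C_0$. On $\mathcal G$ the true purification fits.

For distinct indicators $u,v,t,w$, put
$$T=\langle X_u,X_v\rangle\langle X_t,X_w\rangle-\langle X_v,X_t\rangle\langle X_u,X_w\rangle .$$
Given the sampled values of $L$ and $Z$, this is affine in each loading, and $\partial_u$ replaces $X_u$ by $L_u$. A quadruple in a fitting list is *standard* if $u,v,t$ lie in one cluster, its *home*, and $w$ lies in another. Standard quadruples satisfy $|T|\le C_1\varepsilon$.

Fix $\eta\ge10BC_1\varepsilon$. A *coincidence* is a quadruple with $|T|\le C_1\varepsilon$, together with a set $S$ of one or two of its free members, the *pivot*, such that $|\partial_ST|>\eta$.

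**Lemma 1** *Given the sampled $L$ and $Z$ and all loadings outside $S$, a specified quadruple is a coincidence with pivot $S$ with probability at most $p=C(\varepsilon/\eta)\log(\eta/\varepsilon)$.*

*Proof.* The conditioning fixes $\partial_ST$. Put $\gamma=2BC_1\varepsilon/\eta$. If $S=\{u\}$, then $\lambda_u$ must fall in an interval of probability at most $\gamma$. If $S=\{u,v\}$, the slope of $T$ in $\lambda_u$ is $(\lambda_v-b)\,\partial_ST$ for some fixed $b$. The probability is therefore at most
$$E\min\{1,\gamma/|\lambda_v-b|\}\le 2B\gamma+2B\gamma\log(1/\gamma)+\gamma.\qquad\square$$

**Lemma 2** *Suppose that $\mathcal G$ holds, $\eta\le c$, and a list of $k'\ge2$ triples fits with matrix $R'$. If no standard quadruple is a coincidence, then $k'\le k$. If also $k'=k$, then $R'$ is within $C\eta$ of $R$.*

*Proof.* Write $\approx$ for equality up to $O(\eta)$. All inner products below are bounded, by Cauchy–Schwarz. Let $(u,v,t,w)$ be standard, with $u$ in cluster $i$ and $w$ in cluster $j$, and put $r=R'_{ij}$.

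*Step 1: the latents obey the fitted model.* For free $u$,
$$0\approx\partial_uT\approx a_t\big(\langle L_u,X_v\rangle a_wr-a_v\langle L_u,X_w\rangle\big).$$
Define $\beta_u=\langle L_u,X_v\rangle/a_v$ using one fixed $v\neq u$ in the cluster of $u$. Applying the display first to that $v$ and then to the others gives, for all $v$ and $w$,
$$\langle L_u,X_w\rangle\approx\beta_ua_wr,\qquad r\langle L_u,X_v\rangle\approx r\beta_ua_v. \tag{2}$$
For pure $u$, define $\beta_u=a_u/\lambda_u$. All the $\beta$'s are bounded. We claim that
$$\langle L_u,L_w\rangle\approx\beta_u\beta_wr,\qquad r\langle L_u,L_v\rangle\approx r\beta_u\beta_v. \tag{3}$$
For two pure indicators, this follows from the fit and $\mathcal G$. For a free and a pure one, divide (2) by the pure loading and use $\mathcal G$. For two free ones, (2) gives
$$\partial_u\partial_wT\approx a_va_t\big(\beta_u\beta_wr-\langle L_u,L_w\rangle\big),\qquad
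\partial_u\partial_vT\approx a_ta_wr\big(\langle L_u,L_v\rangle-\beta_u\beta_v\big), \tag{4}$$
and the left sides are at most $\eta$ in absolute value. The rest of the proof relies on (3) and does not use the derivatives again.

*Step 2: counting.* Call a cluster *wasteful* if two of its members each have a latent that belongs to no other member of the list.

Suppose that $L_u=L_w$ for $u,w$ in different clusters, named so that $|\beta_u|\ge|\beta_w|$. By (3), $\beta_u\beta_wr\approx1$. Hence $|\beta_u|\ge1/2$, and $|r|$ is bounded away from zero. For any other $v$ in the cluster of $u$,
$$\beta_u\beta_v\approx\langle L_u,L_v\rangle=\langle L_w,L_v\rangle\approx\beta_v\beta_wr .$$
Since $|\beta_u-\beta_wr|\ge|\beta_u|/B$, we get $\beta_v\approx0$. By (3), $\langle L_v,L_z\rangle\approx0$ for every other $z$ in the list, so $L_v\ne L_z$. There are two such $v$, so the cluster of $u$ is wasteful.

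It follows that the clusters that are not wasteful use disjoint sets of latents, and each wasteful cluster has two further latents of its own. So $k'\le k$. If $k'=k$, no cluster is wasteful, each uses exactly one latent, and this matches clusters to latents bijectively.

*Step 3: scale.* Let $k'=k$. Now (3) gives $r\beta_u\beta_v\approx r$ for each pair in a cluster. Therefore
$$r\beta_u^2\approx r\beta_u^2\beta_v\beta_t=(r\beta_u\beta_v)\beta_u\beta_t\approx r\beta_u\beta_t\approx r .$$
Choose one $u$ in each cluster $i$, and let $s_i=\pm1$ be the sign of $\beta_u$. Since $|\beta_u-s_i|\le|\beta_u^2-1|$, we have $r\beta_u\approx rs_i$. Then (3) and $\mathcal G$ give $R_{ij}\approx s_is_jR'_{ij}$. $\square$

### A.2 Upper bounds

*Proof of Theorem 1.* Take $\eta=C_2\varepsilon n^4\log n$. There are at most $10n^4$ choices of quadruple and pivot. By Lemma 1, for large $C_2$ there is no coincidence with probability at least 0.95. The bound on $N$ makes $\eta\le c\delta$, and Lemma 2 applies. $\square$

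*Proof of Theorem 3(a).* Take $\eta=C_2\varepsilon n^{15/4}\log n$, and consider two events.

- (E1) Two coincidences involve at most six indicators, and the pivot of one is disjoint from the quadruple of the other.
- (E2) There are indicators $v_1,\dots,v_4,w$ such that every three of the $v$'s form a coincidence with $w$, with pivot among the $v$'s.

By Lemma 1, (E1) has probability $O(n^6p^2)$. For (E2) we use Finner's (1992) inequality in the following form: given four independent variables and four events of probability at most $p$, the $i$th not depending on the $i$th variable, the intersection has probability at most $p^{4/3}$. Conditioning on $\lambda_w$ and the sampled $L$ and $Z$ shows that (E2) has probability $O(n^5p^{4/3})$. For large $C_2$, with probability at least 0.9, $\mathcal G$ holds and neither event occurs.

Cut the clusters of a fitting list down to size four. If a cluster is home to a coincidence whose pivot is a single member of it, delete that member. Since (E1) fails, the remaining triple is home to no coincidence. Now (2) and (4) hold for all remaining indicators, and so does (3) for pairs with a pure member.

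Call a pair *bad* if (3) fails for it by more than $C_3\eta$, with $C_3$ large. For a pair inside cluster $i$, we test this with a fixed $j\neq i$ maximizing $|R'_{ij}|$. By (4), a bad pair is the pivot of a coincidence in every standard quadruple containing it. For an inside pair, the outside member must be taken from that cluster $j$. In particular, bad pairs meet only clusters of four.

Any two bad pairs meeting a cluster $\{u,v,t,z\}$ intersect:

- If $\{u,w\}$ and $\{v,w'\}$ were disjoint, with $w,w'$ outside, the quadruples $(u,t,z,w)$ and $(v,t,z,w')$ would give (E1).
- If $\{u,v\}$ and $\{t,w\}$ were bad, the quadruples $(u,v,z,w')$ and $(t,u,v,w)$, with a suitable $w'\ne w$, would give (E1).
- The bad pairs inside the cluster have a common member, since otherwise every triple contains one, giving (E2).

So the bad pairs meeting the cluster form a star, or a triangle with one vertex outside.

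Delete from each cluster of four a member lying in the most bad pairs. This destroys any star centered in the cluster. In the other cases, each surviving pair contains an outside $w$ that is paired with two members of the cluster. The bad pairs meeting the cluster of $w$ then form a star centered at $w$, so $w$ is deleted. We are left with triples satisfying (3), and Steps 2 and 3 of Lemma 2 finish the proof. $\square$

*Proof of Theorem 3(b).* Split each coincidence into a pair containing its pivot, the *petal*, and the remaining pair, the *core*. By Lemma 1, there are $q$ coincidences with a common core and disjoint petals with probability $O(n^{2q+2}p^q)$. This is at most 0.05 for $\eta=C_2\varepsilon n^{2+2/q}\log n$.

Outside that event, for each core the union of a maximal family of disjoint petals has fewer than $2q$ members and meets every petal of that core. Given a fitting list of $k$ or $k+1$ clusters, choose a random ordered triple from each. Any specified four positions hold a core and one of its petals with probability at most $4q/(m-2)$. There are at most $(3k+3)^4$ such specifications, so some choice of triples contains no coincidence. Apply Lemma 2. $\square$

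### A.3 Lower bounds

We use the standard second-moment method for mixtures (see Ingster and Suslina, 2003). A *null array* has $\nu$ draws from each of finitely many laws $Q_i$, its *types*, all independent. To *plant* a law $\Pi$, choose one position of each type uniformly and independently, and fill these positions with one draw from $\Pi$. For a set $S$ of types, let $g_S$ be the density of the $S$-marginal of $\Pi$ relative to $\prod_{i\in S}Q_i$.

**Lemma 3** *The total variation distance between the planted and null arrays is at most $\frac12\big(\sum_{S\ne\emptyset}\nu^{-|S|}\sup g_S\big)^{1/2}$.*

*Proof.* The likelihood ratio is an average over choices of positions. Two independent choices agree exactly on $S$ with probability at most $\nu^{-|S|}$. The product of their terms then has null expectation $Eg_S^2\le\sup g_S$, which is 1 for $S=\emptyset$. So the sum bounds the variance of the likelihood ratio, and Cauchy–Schwarz gives the claim. $\square$

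*Proof of Theorem 2.* It suffices to treat $k=2$, since independent latents with their own pure indicators can be appended.

*The null array.* Let $Y$ be standard normal in $\mathbb R^5$. A vector $V$ defines the indicator $V\cdot Y+e$, with its own standard normal error $e$. Let $K,G$ be orthonormal, and let $\mathcal E$ be their three-dimensional orthogonal complement. Put $\nu=\lfloor n/6\rfloor$ and, for a large constant $M$,
$$\omega=M/\nu^3,\qquad s=M^2/\nu^4 .$$
For large $n$ we have $s\le\omega\le0.05$. There are six types of vector.

- Types 1 and 2 are standard normal in $\mathbb RK\oplus\mathcal E$.
- Type 3 is standard normal in the span of $K$ and $G$.
- Types 4, 5 and 6 are $y_1(K+G/4)+\omega y_2G$, with $(y_1,y_2)$ standard normal.

Leftover indicators are independent draws of type 1.

*The planted vectors.* Under hypothesis 0, let $\theta$ be uniform on $[0.05,0.1]$. Under hypothesis 1, let it be uniform on $[99,100]$. Independently draw $\xi$ uniform on $[0,1]$, numbers $\ell_1,\dots,\ell_6,b_1,b_2$ uniform on $[1,2]$, and a uniformly random orthonormal basis $U_0,U_1,U_2$ of $\mathcal E$. Put
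$$\tau=\tfrac14+\omega\xi,\qquad F_1=K+\sqrt\theta\,U_0,\qquad F_2=K+\tau G,$$
and plant
$$V_i=\ell_iF_1+b_iU_i\ \ (i=1,2),\qquad V_3=\ell_3\Big(K-\frac{\theta}{(1+\theta)\tau}G\Big),\qquad V_i=\ell_iF_2\ \ (i=4,5,6).$$
The latents are $L_i=F_i\cdot Y/|F_i|$. Their correlation is $((1+\theta)(1+\tau^2))^{-1/2}$, which lies in $(0.9,0.98)$ under hypothesis 0 and in $(0,0.1)$ under hypothesis 1.

*The assumptions hold.* We have
$$V_3=\frac{\ell_3}{1+\theta}(F_1+U_3),\qquad U_3=\theta K-\sqrt\theta\,U_0-\frac\theta\tau G .$$
The vectors $U_1,U_2,U_3$ are orthogonal to each other and to $F_1,F_2$. So the six planted indicators are pure. Their loadings lie in $[0.09,21]$ and their error variances are below 70.

An unplanted vector of type 1 or 2 has a standard normal coefficient along $F_1/|F_1|$, independent of its remainder. The same holds for type 3 along $F_2/|F_2|$. A vector of another type equals $y_1F_2+\omega(y_2-\xi y_1)G$, and given $\xi$ and $y_2-\xi y_1$, the variable $y_1$ is normal with variance at least $1/2$. Condition on the planted variables, their positions and these remainders. This exhibits each hypothesis as a mixture of models satisfying our assumptions.

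*A small perturbation.* Add $s\zeta_iG$ to $V_i$ for $i=3,\dots,6$, with $\zeta_i$ independent and uniform on $[0,1]$. Even if $Y$ is revealed, the Kullback–Leibler divergence this causes is at most $2s^2$ per case. By Pinsker's inequality, the law of the data moves by at most $s\sqrt N$ in total variation. This is at most $1/20$ when $N\le\nu^8/(400M^4)$.

*The perturbed array is close to the null.* Use the coordinates in which each null type is standard normal. For $i\ge4$, the perturbed $V_i$ has coordinates $(\ell_i,\ \xi\ell_i+s\zeta_i/\omega)$. All planted coordinates are bounded, so it suffices to bound Lebesgue densities. We need four facts.

(i) *The pair $(V_1,V_2)$ is independent of $\xi$ and has bounded density.* Its $K$-coordinates are $\ell_1,\ell_2$. Its components in $\mathcal E$ have an orthogonally invariant joint law, with Gram entries
$$\ell_1^2\theta+b_1^2,\qquad \ell_1\ell_2\theta,\qquad \ell_2^2\theta+b_2^2 .$$
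Given $\ell_1,\ell_2$, the map from $(\theta,b_1,b_2)$ to these entries is injective with absolute Jacobian at least 4, so they have bounded density. In polar coordinates, Lebesgue measure on $\mathbb R^3\times\mathbb R^3$ induces $2\pi^2$ times Lebesgue measure on Gram matrices. The claim follows.

(ii) *Given $\theta$, each of $V_1,V_2$ has bounded density and is independent of $(\xi,V_3,\dots,V_6)$.* Indeed, given also $\ell_i$, its component in $\mathcal E$ has a uniform direction, and a length that is at least 1 and has bounded density.

(iii) *The density of $V_3$ is at most $C$ given $\xi$, at most $C/\omega$ given $\theta$, and at most $1/s$ given both.* Its $K$-coordinate is $\ell_3$. Its $G$-coordinate is monotone in each of $\theta,\xi,\zeta_3$, with derivatives at least $c,\ c\omega,\ s$ in absolute value.

(iv) *Any $j\ge1$ of $V_4,V_5,V_6$ have joint density at most $(\omega/s)^{j-1}$.* Given $\xi$, the density is at most $(\omega/s)^j$. At any given point it vanishes unless $\xi$ lies in an interval of length at most $s/\omega$.

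Let $S$ contain $j$ of the last three types. Given $\xi$, these types are independent of the first three. If $S$ omits one of the first three, then (i)–(iii) show that those it contains have bounded joint density given $\xi$. Hence $g_S\le C\max\{1,(\omega/s)^{j-1}\}$. If $S$ contains all three, then (i), (iii) and (iv) give $g_S\le C\omega^{-1}(\omega/s)^j$.

Since $\omega/s=\nu/M$, the quantity $\nu^{-|S|}\sup g_S$ is at most $C/\nu$ in the first case and $C/M$ in the second. Here $C$ does not depend on $M$. For large $M$, Lemma 3 puts the perturbed array within $1/20$ of the null.

Under either hypothesis, the law of the data is thus within $1/10$ of its law under the null array. The two hypotheses are within $1/5$ of each other, so the two error probabilities of any test sum to at least $4/5$. Some model in one of the mixtures has error probability at least $2/5$. $\square$

*Proof of Theorem 3(c).* Again take $k=2$ and define indicators by vectors. In two orthogonal planes $h=0,1$, choose unit vectors $F^h_1,F^h_2$ with inner product 0.95 and 0.05 respectively. For each $h$ and $i$, take $m$ types with null law $y_1F_i^h+y_2F_i^{1-h}$, where $(y_1,y_2)$ is standard normal. Let $\nu=\lfloor n/(4m)\rfloor$ and $s=(M/\nu)^2$.

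Under hypothesis $h$, the latents are $F^h_i\cdot Y$, so every null vector has a standard normal loading on a latent. In each of the $2m$ types belonging to $h$, independently plant $\ell F_i^h+\sqrt s\,\zeta F_i^{1-h}$, with $\ell$ uniform on $[1,2]$ and $\zeta$ uniform on $[0,1]$. Then $g_S\le(C\nu/M)^{|S|}$, and for large $M$ the array is within $1/20$ of the null.

Let $\Gamma$ be the Gram matrix of the $2m$ vectors $\zeta F_i^{1-h}$. Change the covariance of the planted indicators' own errors from $I$ to $I-s\Gamma$. Their total errors now have covariance $I$, so they are exactly pure. The change costs $O(Ns^2)$ in Kullback–Leibler divergence, hence at most $1/20$ in total variation when $N\le cn^4$. Conclude as before. $\square$

*Proof of Proposition 1.* Divide the impure indicators into three types of size $\nu$, corresponding to $X_1,X_2,X_3$. Plant coefficients as follows. Draw $\lambda_1,\gamma_1,\lambda_2,\gamma_2,\lambda_3$ uniformly from a small fixed box around the numerical example. Solve (1) for $\gamma_3$, and add a uniform perturbation of width $M/\nu^3$.

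On the box, the solution has derivatives in $\gamma_1$ and $\gamma_2$ bounded away from zero. So any two types have bounded joint density, and all three have density at most $C\nu^3/M$. By Lemma 3, for large $M$ the null array contains a triple in the support of the planted law with probability at least 0.9. Such a triple is within $M/\nu^3$ of a solution of (1) with $R'_{12}$ near $1/4$. The implied error variances are positive at the example, and hence throughout a small box. $\square$
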